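# A Statistical–Computational Gap in Byzantine-Robust Min-Max Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $M$ agents hold $n$ samples each, and a fraction $\alpha$ of the agents is Byzantine. A gradient in dimension $d$ can then be estimated to accuracy $\Delta=\sigma\sqrt{(\alpha+d/M)/n}$. For minimization and for convex-concave min-max problems, efficient algorithms find points whose gradient is essentially this small. We prove that no efficient algorithm can do so for nonconvex-nonconcave problems, even under the Minty and Polyak–Łojasiewicz conditions. With unlimited computation, the optimal gradient norm is $\tilde\Theta(\Delta)$. With at most $\exp(c\sqrt d)$ gradient evaluations, every protocol suffers $\Omega(\sqrt\kappa\,\Delta)$, where $\kappa$ is an effective condition number. Polynomially many evaluations attain this second rate. Under the plain Minty condition, the cost of corruption therefore rises from $\alpha^{1/2}$ to $\alpha^{1/4}$. The lower bound is unconditional in the oracle model. It allows arbitrary communication, and it holds against a fixed set of agents who only falsify their data.

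## I. Introduction

This paper concerns the stochastic saddle-point problem

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d} f(x,y),\qquad f(x,y)=\mathbb E_{\xi\sim\mathcal D}[F(x,y;\xi)],\tag{1}$$

when the samples are spread over agents, some of whom are Byzantine. Adibi, Mitra, Pappas and Hassani [1] introduced this problem and proposed the Robust Distributed Extra-Gradient method (RDEG). For convex-concave $f$, they showed that its error is proportional to the error of one robust gradient estimate. They named the nonconvex-nonconcave case as future work.

That case covers the motivating applications, such as generative adversarial networks and adversarial training. It is intractable without structure [11], [12], so one usually assumes a Minty condition [7] or a Polyak–Łojasiewicz (PL) condition [8], [9]. Either one makes the problem easy when gradients are exact.

**Objective.** We ask whether, under these conditions, an efficient Byzantine-robust algorithm can reach the optimal statistical rate. The answer is no, and we determine how much must be lost.

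**Challenges.** Statistical lower bounds in Byzantine learning come from two instances that the data cannot distinguish. Such arguments apply equally to exhaustive search, so they cannot separate efficient algorithms from inefficient ones. Computational lower bounds for min-max problems use unstructured functions. We need a function that has the structure but appears not to have it. The attack must also hide *every* approximate stationary point, including those that only solve the corrupted problem.

**Contributions.**

- *Lower bound.* Theorem 2 shows that every protocol with at most $\exp(c\sqrt d)$ evaluations loses a factor $\sqrt\kappa$. One family of instances satisfies the Minty and two-sided PL conditions simultaneously.
- *Matching algorithms.* Theorem 3 attains the lower bound with polynomially many evaluations, and removes the factor $\sqrt\kappa$ with exponentially many. When corruption dominates sampling error, the rates match up to constants.
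- *A threshold for relative errors.* Extra-gradient tolerates relative gradient errors of order $\sqrt{\mu/L}$ on quasi-strongly monotone problems [6]. Corollary 2 shows that no efficient method tolerates more than a constant times this.

**Related Work.**

- *Robust Distributed Learning.* Statistical rates for minimization were established in [2], [3]. Tupitsa et al. [4] extended [1] to quasi-strongly monotone operators. They bound the distance to the solution, and converting their bounds to gradient norms costs a factor $\kappa$. The connection with inexact oracles is developed in [5]. We know of no earlier lower bound for Byzantine min-max learning that exceeds the cost of mean estimation.
- *Min-Max Optimization.* Exponential query bounds were proved for fixed points in [13], and in the Euclidean norm in [14]. For min-max problems they were proved with coupled constraints in [11], and with product constraints by Bernasconi, Castiglioni, Celli and Hollender [12]. Our Lemma 2 is a smooth version of the path construction of [13], [14]. Our Lemma 3 takes from [12] the gate made of regularized copies of a hard problem, and the logarithmic bound on its feedback. We prove both lemmas in full, because matching rates require Euclidean constants that do not depend on the dimension.
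- *Robust Statistics.* We use the multivariate trimmed mean of [15]. The same accuracy is achievable in polynomial time [16]. Our attack uses the classical device of completing different distributions to a common mixture [17].

## II. Problem Formulation

Write $z=(x,y)$ and $G(z)=(\nabla_xf(z),-\nabla_yf(z))$. Each of $M$ agents holds $n$ independent samples from $\mathcal D$. For every $z$,

$$\mathbb E\,\nabla F(z;\xi)=\nabla f(z),\qquad \operatorname{Cov}(\nabla F(z;\xi))\preceq\sigma^2I.\tag{2}$$

At most $\alpha M$ agents are Byzantine, where $\alpha<1/2$. They know everything and may send arbitrary messages.

The function $F$ is a black box. One *evaluation* gives an agent $F(z;\xi)$ and $\nabla F(z;\xi)$, for a point $z$ of its choice and one of its samples. A *protocol with budget $N$* prescribes at most $N$ evaluations in total, whatever answers it receives, and outputs a point $\hat z$. Randomization, communication and all other computation are free. Samples may be reused or shared. Drawing a fresh sample for each query, as in [1], is a special case.

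**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz, and $f$ has a saddle point $z^*$ with $\|z^*\|\le D$.

**Assumption 2 (Minty).** For some $\mu\ge0$ and all $z$, we have $\langle G(z),z-z^*\rangle\ge\mu\|z-z^*\|^2$.

For $\mu>0$, this is the quasi-strong monotonicity used in [4], [6].

**Assumption 3 (two-sided PL).** For all $(x,y)$,

$$\|\nabla_xf(x,y)\|^2\ge2\mu\big(f(x,y)-\inf_{x'}f(x',y)\big),\qquad \|\nabla_yf(x,y)\|^2\ge2\mu\big(\sup_{y'}f(x,y')-f(x,y)\big).$$

**Problem 1.** Under Assumption 1 and either Assumption 2 or Assumption 3, how small can a protocol with budget $N$ make $\|\nabla f(\hat z)\|$?

The answer involves the quantities

$$\Delta=\sigma\sqrt{\frac{\alpha+d/M}{n}},\qquad \kappa=\min\Big\{\frac L\mu,\frac{LD}\Delta\Big\},\qquad \iota=\log\Big(2+\frac{LD}{\Delta}\Big).$$

We assume $\kappa\ge1$ throughout. The letters $c,C$ denote positive universal constants whose values may change between occurrences.

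## III. Robust Extra-Gradient with a Stopping Rule

The algorithms rely on the following result.

**Theorem 1** ([15, Theorem 2]). *Let $\alpha+\log(2/\delta)/M\le c$. Take $M$ i.i.d. vectors with covariance $\Sigma$, and let an adversary who sees them replace at most $\alpha M$. With probability at least $1-\delta$, the multivariate trimmed mean estimates their expectation with error at most*

$$C\Big(\sqrt{\operatorname{tr}\Sigma/M}+\sqrt{\|\Sigma\|\,(\alpha+\log(2/\delta)/M)}\Big).$$

To estimate $G(z)$, the server rounds $z$ to a cubic grid of spacing $\Delta/(L\sqrt{2d})$. Each agent reports its average sample gradient at the grid point. The server applies the trimmed mean with $\log(1/\delta)=Cd\iota$ and changes the sign of the $y$-block. Call the result $\tilde G(z)$. Lemma 1 will show that its error is at most

$$\bar\Delta=C_0\,\sigma\sqrt{\frac{\alpha+d\iota/M}{n}},$$

where $C_0\ge1$ is universal.

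**Algorithm 1** (RDEG [1] with a stopping rule). Set $z_1=0$ and $\eta=1/(2L)$. For $t=1,2,\dots$:

1. Compute $g_t=\tilde G(z_t)$. If $\|g_t\|\le8\sqrt\kappa\,\bar\Delta$, return $z_t$.
2. Set $z_t'=z_t-\eta g_t$ and $z_{t+1}=z_t-\eta\tilde G(z'_t)$.

## IV. Performance Limits and Guarantees

Our main result is the following.

**Theorem 2.** *Let $C\le d\le M$ and $\kappa\ge C$. For every protocol with budget $N\le\exp(c\sqrt d)$, there is an instance satisfying (2) and Assumptions 1–3, and an attack, such that with probability at least $0.9$,*

$$\|\nabla f(\hat z)\|\ \ge\ c\,\sqrt\kappa\;\sigma\sqrt{\frac{\alpha+d/M}{n}}.$$

*The Byzantine set is fixed before the data are drawn, and its members follow the protocol on falsified samples. With no limit on the budget, the same statement holds without the factor $\sqrt\kappa$.*

Both bounds can be attained.

**Theorem 3.** *Suppose (2) and Assumption 1 hold, and $\alpha+d\iota/M\le c$. With probability at least $1-e^{-d}$, the following statements hold against every attack.*

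*(a) Exhaustive search, with budget $nM\exp(O(d\iota))$, achieves $\|\nabla f(\hat z)\|\le2\bar\Delta$.*

*(b) Under Assumption 2, Algorithm 1 stops within $1+(LD/\Delta)^2$ iterations and achieves $\|\nabla f(\hat z)\|\le9\sqrt\kappa\,\bar\Delta$.*

*(c) Under the second inequality of Assumption 3, with $\mu\ge\Delta/D$, a protocol with budget $nM\operatorname{poly}(LD/\Delta)$ achieves $\|\nabla f(\hat z)\|\le C\sqrt\kappa\,\bar\Delta$.*

When $\alpha M\ge d\iota$, both $\Delta$ and $\bar\Delta$ have order $\sigma\sqrt{\alpha/n}$. The two theorems then give exact orders.

**Corollary 1.** *Under the conditions of Theorems 2 and 3, let $\alpha M\ge d\iota$. Up to universal constants, the optimal gradient norm is as follows.*

| Class | Unlimited budget | Any budget from $nM\operatorname{poly}(LD/\Delta)$ to $e^{c\sqrt d}$ |
|---|---|---|
| Minty, $\mu=0$ | $\sigma\sqrt{\alpha/n}$ | $\sqrt{LD\sigma}\,(\alpha/n)^{1/4}$ |
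| Minty or PL, $\mu\ge\Delta/D$ | $\sigma\sqrt{\alpha/n}$ | $\sqrt{L/\mu}\;\sigma\sqrt{\alpha/n}$ |

**Discussion.** The data contain enough information to reach gradient norm $\tilde O(\Delta)$, but no efficient protocol can extract it. Momentum, variance reduction, tracking of agents over time and checks of computation are all covered by Theorem 2. Among efficient methods for Minty problems, extra-gradient with a robust mean is therefore already optimal. The gap appears as soon as $d$ exceeds a multiple of $\log^2N$. It concerns the gradient norm, which is the usual criterion for nonconvex problems.

The same instances give a threshold for convergence in distance. Under Assumptions 1 and 2 with $\mu>0$, extra-gradient converges linearly if the error at each $z$ is at most $c\sqrt{\mu/L}\,\|\nabla f(z)\|$ [6, Theorem 4.2].

**Corollary 2.** *Let $d\ge C$ and $L/\mu\ge C$, with $\mu>0$. For every randomized algorithm making at most $\exp(c\sqrt d)$ gradient queries, there is an $f$ satisfying Assumptions 1–3, and an oracle with error at most $C\sqrt{\mu/L}\,\|\nabla f(z)\|$, such that $\|\hat z-z^*\|\ge\|z^*\|/2>0$ with probability at least $0.9$.*

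**Remark 1 (Comments on the source of the gap).** The gap requires both a second player and nonconvexity. In smooth minimization, descent along robust gradients makes progress until the gradient is $O(\bar\Delta)$.

For convex-concave $f$, recursive regularization [18] loses only a logarithm. Start with $a_0=0$ and $\lambda_0=\bar\Delta/D$. Let $\zeta_j$ be the zero of $G+\lambda_j(\cdot-a_j)$, so that $\|G(\zeta_0)\|\le\bar\Delta$. Gradient descent-ascent finds $z_j$ within $3\bar\Delta/\lambda_j$ of $\zeta_j$. Set $\lambda_{j+1}=2\lambda_j$ and $a_{j+1}=(a_j+z_j)/2$. If $z_j$ were exact, the zero would not move. Since $G(\zeta_{j+1})$ is $\lambda_{j+1}$-Lipschitz in $a_{j+1}$, each stage adds at most $3\bar\Delta$ to the gradient norm. Stopping at $\lambda_j\ge L$ gives $O(\iota\bar\Delta)$.

**Remark 2 (Comments on $\sigma$).** In [1], $\sigma^2$ bounds the sum of each player's coordinate variances. For the $\alpha$-term of Theorem 2, our proof needs noise in only $O(\log N)$ coordinates. That term therefore persists under the convention of [1], with $\sigma$ divided by $O(\sqrt{\log N})$.

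## V. Proofs of the Main Results

We first prove the upper bounds. We then build the hard instance in three steps: a hard fixed-point problem, a hard unstructured game, and a structured game that contains it.

### A. Upper bounds

**Lemma 1.** *Let $\Lambda=D(2+LD/\Delta)^{C}$. Under the conditions of Theorem 3, with probability at least $1-e^{-d}$, we have $\|\tilde G(z)-G(z)\|\le\bar\Delta$ for all $\|z\|\le\Lambda$ and all Byzantine messages.*

*Proof.* Rounding changes $G$ by at most $\Delta/2$. By comparing volumes, the ball rounds to at most $(C(1+L\Lambda/\Delta))^{2d}=\exp(O(d\iota))$ grid points. At a fixed grid point, the uncorrupted reports are i.i.d. with covariance at most $\sigma^2I/n$. Apply Theorem 1 and a union bound. ∎

**Proof of Theorem 3.** Work on the event of Lemma 1.

(a) Among the roundings of points of norm at most $D$, return one that minimizes $\|\tilde G\|$. The estimate at the rounding of $z^*$ has norm at most $\bar\Delta$, which gives the claim.

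If $\bar\Delta>LD$, the origin satisfies (b) and (c), and Algorithm 1 returns it. So assume $\bar\Delta\le LD$.

(b) Suppose $\|z_t-z^*\|\le D$ and the algorithm does not stop at step $t$. Write $g=g_t$, $g'=\tilde G(z_t')$ and $r=\|z_t'-z^*\|$. Then $r\le D+\eta\|g\|\le2D$. Expanding the square gives

$$\|z_{t+1}-z^*\|^2=\|z_t-z^*\|^2-2\eta\langle g',z_t'-z^*\rangle+\eta^2\|g'-g\|^2-\eta^2\|g\|^2.$$

Since $\|g\|>8\sqrt\kappa\bar\Delta$, we have $\|g'-g\|\le\|g\|/2+2\bar\Delta\le\frac34\|g\|$. Assumption 2 gives

$$-\langle g',z'_t-z^*\rangle\le\bar\Delta r-\mu r^2\le\frac{\kappa\bar\Delta^2}{L}+\eta\bar\Delta\|g\|\le\frac5{32}\eta\|g\|^2.$$

The squared distance thus falls by at least $\eta^2\|g\|^2/8\ge\Delta^2/L^2$. This maintains the induction and bounds the number of iterations. The stopping rule gives the accuracy.

(c) We use a standard proximal scheme (compare [10]). Let $\Phi(x)=\sup_yf(x,y)$, so that $\Phi\ge f(z^*)$. For a center $a$, initially $0$, put

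$$\psi(y)=\min_x\{f(x,y)+L\|x-a\|^2\}\le\Phi(a).$$

The inner objective is $L$-strongly convex and $3L$-smooth. Its minimizer $x(y)$ is 1-Lipschitz, so $\nabla\psi(y)=\nabla_yf(x(y),y)$ is $2L$-Lipschitz. Logarithmically many robust gradient steps give a point $\tilde x$ within $2\bar\Delta/L$ of $x(y)$. This yields an estimate $g$ of $\nabla\psi(y)$ with error at most $3\bar\Delta$.

Starting from $y=0$, update $y\leftarrow y+g/(2L)$ while $\|g\|>12\bar\Delta$. Each update raises $\psi$ by at least $\|g\|^2/(8L)$. At the end,

$$\|\nabla_yf(\tilde x,y)\|\le13\bar\Delta,\qquad\|\nabla_xf(\tilde x,y)\|\le2L\|\tilde x-a\|+6\bar\Delta.$$

We also have $f(\tilde x,y)+L\|\tilde x-a\|^2\le\psi(y)+6\bar\Delta^2/L$. The PL inequality then gives

$$\Phi(\tilde x)\le\Phi(a)-L\|\tilde x-a\|^2+91\bar\Delta^2/\mu.$$

If $L\|\tilde x-a\|^2\le182\bar\Delta^2/\mu$, return $(\tilde x,y)$, which has the required accuracy. Otherwise move the center to $\tilde x$. This lowers $\Phi$ by at least $\frac L2\|\tilde x-a\|^2$.

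Smoothness and the PL inequality bound both $\Phi(a)-f(z^*)$ and $\Phi(a)-\psi(0)$ by $C\kappa L(\|a\|+D)^2$. In both loops, a step of length $h$ improves the objective by at least $c\max\{Lh^2,\bar\Delta^2/L\}$. Hence the number of steps is polynomial in $LD/\Delta$, and all queries stay in the ball of Lemma 1. ∎

### B. A smooth fixed-point problem

Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. In this subsection and the next, $\mathbb R^k$ carries the normalized inner product $\langle u,v\rangle=\frac1k\sum_iu_iv_i$, with norm $|u|$. Gradients, adjoints and operator norms refer to this inner product.

**Lemma 2.** *There are universal constants $c_1\le1\le C_1$ and, for every large $k$, a random smooth map $\phi:\mathbb R^k\to\mathbb R^k$ with the following properties.*

*(i) $\phi(u)=0$ for $|u|\ge C_1$. Moreover, $\|\phi(u)\|_\infty$, $\|D\phi(u)\|$ and $\|D^2\phi(u)\|$ are at most $C_1$ everywhere.*

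*(ii) $\|D\phi(u)^*h\|_\infty\le C_1(1+\|u\|_\infty)|h|$ for all $u,h$.*

*(iii) An algorithm making at most $e^{c_1k}$ queries to $(\phi,D\phi)$ queries a point with $|u-\phi(u)|\le c_1$ with probability at most $0.01$.*

*Proof.* **The curve.** Let $P=\lceil e^{k/10^5}\rceil$, and draw $a_0,\dots,a_P$ independently and uniformly from $\{\pm1\}^k$. For fixed $u$, Hoeffding's inequality gives

$$\mathbb P(|\langle a_i,u\rangle|\ge t)\le2e^{-kt^2/(2|u|^2)}.\tag{3}$$

With probability $1-e^{-\Omega(k)}$, we therefore have $|\langle a_i,a_j\rangle|\le0.01$ for all $i\ne j$. If this fails, set $\phi=0$. Otherwise, any combination of at most four of the $a_i$ has norm at least half its largest absolute coefficient.

Choose a smooth $\omega:\mathbb R\to[0,2]$ that vanishes outside $(0,2)$, equals $t$ on $[\frac14,\frac32]$, and is at most $\frac14$ on $[0,\frac14]$. Put $\omega_i(s)=\omega(s-i)$, except that $\omega_0(s)=s$ for $s\le\frac14$. Define

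$$\gamma(s)=\sum_{i=0}^P\omega_i(s)a_i,\qquad -2\le s\le P+1.$$

At each $s$, the curve and its first three derivatives are bounded combinations of at most two of the $a_i$. For $s\le1$, we have $\gamma(s)=sa_0$.

Let $i(s)=\max\{0,\lfloor s-\frac14\rfloor\}$. Then $\omega'_{i(s)}(s)=1$, so $|\gamma'|\ge\frac12$. Also $\omega_{i(s)}(s)\ge\frac14$ when $s\ge\frac14$. We claim that

$$|\gamma(t)-\gamma(s)|\ge\tfrac12\min\{t-s,\tfrac14\}\qquad(s<t).\tag{4}$$

If $t-i(s)\le\frac32$, the coefficients of $a_{i(s)}$ differ by $t-s$. Otherwise $j=i(t)$ exceeds $i(s)$. If $j=i(s)+1$, then $\omega_j(t)>\frac12$ and $\omega_j(s)\le\frac14$. If $j>i(s)+1$, then $\omega_j(t)\ge\frac14$ and $\omega_j(s)=0$. This proves (4).

**The map.** Let $r_0\le0.01$ be a small universal constant, and let $\mathcal T$ be the open $2r_0$-neighborhood of the curve. For $u\in\mathcal T$, (4) confines all $s$ with $|u-\gamma(s)|<2r_0$ to an interval of length at most $8r_0$. On that interval, the second derivative of $\frac12|u-\gamma(s)|^2$ is at least $\frac14-O(r_0)\ge\frac18$. So the nearest parameter $s=s(u)$ is unique and continuous in $u$.

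Write $\nu=u-\gamma(s)$ and $r=|\nu|$. When $s$ is not an endpoint, $\nu\perp\gamma'(s)$, and the implicit function theorem gives

$$\nabla s=\frac{\gamma'}{|\gamma'|^2-\langle\nu,\gamma''\rangle},\qquad\nabla(r^2)=2\nu.\tag{5}$$

Thus the first two derivatives of $s$ and $r^2$ are universally bounded. Define the cutoffs

$$\chi=\vartheta(2s+2)\,\vartheta(P-s),\qquad\rho=1-\vartheta(2r/r_0-1),\qquad\tau=1-2\vartheta(4r/r_0-1),$$

and set

$$\phi(u)=\chi\rho\,\big(\gamma(s)+\tau\gamma'(s)\big)\ \text{ on }\mathcal T,\qquad\phi=0\ \text{ elsewhere}.$$

This is a smooth function of $(s,r^2)$. It vanishes near the boundary of $\mathcal T$ and wherever $s$ is near an endpoint. Property (i) follows. By (5), $D\phi(u)^*h$ is a combination of $\gamma'(s)$ and $\nu$ with coefficients $O(|h|)$, which gives (ii).

**Location of approximate fixed points.** We show that $|u-\phi(u)|\ge r_0/4$ unless $u\in\mathcal T$ and $s>P-1$.

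- If $u\notin\mathcal T$, or if $s\le-1$, then $\phi(u)=0$ and $|u|\ge2r_0$.
- If $-1<s\le1$, then $u-\phi(u)=\nu+[s-\chi\rho(s+\tau)]a_0$, an orthogonal sum. If $r<r_0/4$, then $\rho=\tau=1$, and the bracket equals $(1-\chi)s-\chi\le-\frac12$.
- If $1<s\le P-1$ and $r\le r_0/2$, then $u-\phi(u)=\nu-\tau\gamma'$, again an orthogonal sum. Either $r\ge r_0/4$ or $\tau=1$.
- If $1<s\le P-1$ and $r>r_0/2$, then $u-\phi(u)=\nu+(1-\rho)\gamma+\rho\gamma'$. In the last two terms, $a_{i(s)}$ has total coefficient at least $\frac14$. The norm is therefore at least $\frac18-2r_0$.

**Queries.** Let $\phi_j$ be the same construction with $j$ in place of $P$, using $a_0,\dots,a_j$. Consider a run of at most $P/3$ queries in which the $t$-th query $u_t$ is answered using $\phi_{3t}$. Then $u_t$ is independent of all $a_i$ with $i>3t-3$.

A point within $2r_0$ of $\gamma(s)$, for $s\ge\frac14$, has norm at most $5$ and inner product at least $\frac15$ with $a_{i(s)}$. Apply (3) and a union bound. Except with probability $2P^2e^{-k/1250}$, each $u_t$ is at distance at least $2r_0$ from the part of the curve with $s\ge3t-\frac74$.

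In that case $\phi_{3t}=\phi$ near $u_t$ for every $t$, so this run coincides with the true run. None of its queries lies in $\mathcal T$ with $s>P-1$. Taking $c_1<r_0/4$ small enough proves (iii). ∎

### C. A hard game with dimension-free constants

Let $q(x,y)=\frac12\|x\|^2-\frac12\|y\|^2$.

**Lemma 3.** *There are universal constants $c_2,C_2$ and, for every large $p$, a random smooth function $b:\mathbb R^p\times\mathbb R^p\to\mathbb R$ with the following properties. The quantities $|b|$, $\|\nabla b\|$ and $\|\nabla^2b\|$ are at most $C_2$ everywhere. An algorithm making at most $e^{c_2\sqrt p}$ queries to $(b,\nabla b)$ queries or outputs a point with $\|\nabla(q+b)\|\le c_2$ with probability at most $0.01$.*

*Proof.* We use $\phi$ twice. Copies of its fixed-point problem form gates whose output follows their switch. These gates then encode the equation $w=\phi(w)$.

**Construction.** Put $K=\lceil4C_1/c_1\rceil$, $h=2C_1/K$ and $\epsilon_0=c_1/4$. Let $J$ be a large universal integer, chosen below.

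A *gate* is a pair $g=(l,i)$ with $1\le l\le k$ and $0\le i<K$. It has variables $u_{gj},v_{gj}\in\mathbb R^k$ for $-J\le j\le J$. The inner product on all the variables sums over $j$ and averages over $g$. Let $S(v)=(1-\vartheta(|v|^2-1))v$. This map is the identity for $|v|\le1$, satisfies $|S(v)|\le\min\{|v|,2\}$, and has bounded first and second derivatives. Define

$$o_g=\sum_j|v_{gj}|^2,\qquad w_l=-C_1+h\sum_i\vartheta(4o_{li}-1),$$

$$s_{li}=\vartheta\Big(\frac{\phi_l(w)+C_1}{h}-i\Big),\qquad H_g=\sum_j\langle\phi(u_{gj}),S(v_{gj})\rangle,$$

where $\phi_l$ now denotes the $l$-th coordinate of $\phi$. We call $s_g$ the *switch* of gate $g$ and $\vartheta(4o_g-1)$ its *output*. Note that $\|w\|_\infty\le C_1$. Set

$$Q=\operatorname{avg}_g\sum_j\Big(\langle u_{gj},v_{gj}\rangle+\frac{j\epsilon_0}2|v_{gj}|^2\Big),\qquad b=-\operatorname{avg}_g\,s_gH_g.$$

The chain rule gives

$$\nabla_{u_{gj}}(Q+b)=v_{gj}-s_gD\phi(u_{gj})^*S(v_{gj}),\tag{6}$$

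$$\nabla_{v_{gj}}(Q+b)=u_{gj}-s_gDS(v_{gj})^*\phi(u_{gj})+(j\epsilon_0+\lambda_g)v_{gj}.\tag{7}$$

Here the *feedback* $\lambda_g$ is

$$\lambda_{li}=-8\vartheta'(4o_{li}-1)\,[D\phi(w)^*\bar H]_l,\qquad\bar H_l=\sum_i\vartheta'\Big(\frac{\phi_l(w)+C_1}{h}-i\Big)H_{li}.$$

By Lemma 2(ii), with $C$ independent of $J$,

$$|\lambda_g|\le CK\,(\operatorname{avg}_{g'}H_{g'}^2)^{1/2}.\tag{8}$$

**The feedback is small.** Suppose $\|\nabla(Q+b)\|\le\epsilon_0\min\{J^{-1},K^{-3/2}\}$. Call a gate *good* if the squared norms of its blocks (6) and (7) sum to at most $\epsilon_0^2$. By Markov's inequality, the fraction of bad gates is at most $\min\{J^{-2},K^{-3}\}$.

The $j$-th term of $H_g$ vanishes unless $|u_{gj}|\le C_1$. In that case, if $g$ is good, (7) gives $|j\epsilon_0+\lambda_g|\,|v_{gj}|\le C$. Whatever the value of $\lambda_g$, a good gate therefore has

$$|H_g|\le C\sum_{j=-J}^J\min\Big\{1,\frac1{|j\epsilon_0+\lambda_g|}\Big\}\le C\log J.$$

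A bad gate has $|H_g|\le CJ$. These constants do not depend on $J$, so (8) yields $|\lambda_g|\le CK\log J$. Fix $J$ large enough that this is at most $J\epsilon_0$.

**Good gates follow their switches.** Suppose $|u_{gj}-\phi(u_{gj})|>c_1$ for all $g,j$, and let $g$ be good.

If $s_g=0$, then (6) gives $o_g\le\epsilon_0^2<\frac14$, so the output is $0$.

If $s_g=1$, choose $j$ with $|j\epsilon_0+\lambda_g|\le\epsilon_0$. If $|v_{gj}|\le1$, then (7) would give $|u_{gj}-\phi(u_{gj})|\le2\epsilon_0<c_1$, a contradiction. Hence $o_g>1$, and the output is $1$.

**The outputs form an approximate fixed point.** Fix $l$, and let $t=(\phi_l(w)+C_1)/h\in[0,K]$. If all gates $(l,i)$ are good, their outputs sum to a number between $\lfloor t\rfloor$ and $\lceil t\rceil$. Then $|w_l-\phi_l(w)|\le h$. The remaining indices $l$ form a fraction at most $K^{-2}$, and for them the difference is at most $Kh$. Therefore

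$$|w-\phi(w)|^2\le2h^2\le c_1^2.$$

So at any point with a small gradient, either $w$ or some $u_{gj}$ is a $c_1$-approximate fixed point. Evaluating $(b,\nabla b)$ requires only $O(k)$ queries to $(\phi,D\phi)$, at exactly these points. Lemma 2(iii) gives the query bound, with the algorithm's output treated as a final query.

**Smoothness.** Now $K$ and $J$ are fixed constants, so $H_g$ and $b$ are bounded. Differentiate along a unit direction whose block at gate $g$ has norm $n_g$. Thus $\operatorname{avg}_gn_g^2=1$.

For both $H_g$ and the output of gate $g$, the first derivative is $O(n_g)$ and the second is $O(n_g^2)$. It follows that

$$|\dot w|\le C,\qquad\frac1k\sum_l|\ddot w_l|\le C,\qquad\operatorname{avg}_g\dot s_g^2\le C.$$

Lemma 2(i) and the Cauchy–Schwarz inequality bound $\dot b$. They also bound every term of

$$\ddot b=-\operatorname{avg}_g(\ddot s_gH_g+2\dot s_g\dot H_g+s_g\ddot H_g)$$

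except a constant multiple of $\langle\bar H,D\phi(w)\ddot w\rangle$. By Lemma 2(ii), that term has absolute value at most $\|D\phi(w)^*\bar H\|_\infty\cdot\frac1k\sum_l|\ddot w_l|\le C$.

**Coordinates.** Define $x,y$ by

$$\frac{x_{gj}+y_{gj}}{\sqrt2}=u_{gj}+\frac{j\epsilon_0}2v_{gj},\qquad\frac{x_{gj}-y_{gj}}{\sqrt2}=v_{gj}.$$

This linear map and its inverse have universally bounded norms, and it turns $Q$ into $q$. Each player's space is isometric to standard Euclidean space of dimension $K(2J+1)k^2$. For general $p$, take the largest $k$ that fits, and add coordinates on which $b$ does not depend. ∎

### D. Hiding the structure

We next place this game inside a structured one. A gentle slope will lead each player to a region where $b$ is switched off.

Split $x=(x_0,x_1)$ and $y=(y_0,y_1)$. The first blocks have dimension $p=\lfloor d/2\rfloor$, and the second have dimension $p'=d-p$. Let $e\in\mathbb R^{p'}$ be a unit vector, let $m\in(0,1]$, and put $R=A/\sqrt m$ for a large universal constant $A$. With $\theta(u)=\vartheta(4\|u-Re\|/R-1)$, define

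$$f_0(x,y)=q(x_0,y_0)+\theta(x_1)\theta(y_1)\,b(x_0,y_0)+\frac m2\|x_1-Re\|^2-\frac m2\|y_1-Re\|^2.\tag{9}$$

**Lemma 4.** *The gradient of $f_0$ is $C_3$-Lipschitz for a universal $C_3$. The point with $x^*=y^*=(0,Re)$ is a saddle point. Assumptions 2 and 3 hold with modulus $m/8$.*

*Proof.* Smoothness follows from Lemma 3, since $\|\nabla\theta\|\le C/R$ and $\|\nabla^2\theta\|\le C/R^2$.

Write $z_0=(x_0,y_0)$ and $t^2=\|x_1-Re\|^2+\|y_1-Re\|^2$. The quadratic terms contribute $\|z_0\|^2+mt^2$ to $\langle G(z),z-z^*\rangle$. Since $\|\nabla\theta(u)\|\,\|u-Re\|\le C$, the remaining term contributes at most $C_2\|z_0\|+C$ in absolute value. It contributes nothing unless $mt^2\ge A^2/16$. For large $A$, the total is thus at least $\frac12(\|z_0\|^2+mt^2)$. This proves Assumption 2.

Now fix $x$, and let $t=\|y_1-Re\|$. Then

$$\Gamma:=f_0(x,y^*)-f_0(x,y)=\tfrac12\|y_0\|^2+\tfrac m2t^2-\theta(x_1)\theta(y_1)\,b.$$

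If $t\le R/4$, the last term and its gradient vanish, so $0\le\Gamma\le\|\nabla_yf_0\|^2/(2m)$.

If $t>R/4$, then $mt^2>A^2/16$. For large $A$, this gives $\Gamma\ge0$ and $\|\nabla_{y_1}f_0\|\ge mt-C/R\ge mt/2$. We also have $\|y_0\|\le\|\nabla_{y_0}f_0\|+C_2$. Hence

$$\Gamma\le\|\nabla_{y_0}f_0\|^2+C_2^2+C_2+\tfrac m2t^2\le\|\nabla_{y_0}f_0\|^2+mt^2\le\frac4m\|\nabla_yf_0\|^2.$$

So $y^*$ maximizes $f_0(x,\cdot)$, and the PL inequality in $y$ holds. The argument for $x$ is symmetric. ∎

It remains to make the slope statistically invisible.

**Proof of Theorem 2.** Draw $b$ as in Lemma 3. Independently, draw $e$ uniformly from the unit sphere.

*The objective.* Set

$$\beta=\frac{\max\{\alpha,d/M\}}{20n},\qquad\Delta'=\sigma\sqrt{\beta/\pi},\qquad\ell=\frac L{C_3},\qquad m=\frac{8C_3}\kappa,\qquad r=\frac{\Delta'}{\ell mR}.$$

Then $\Delta/12\le\Delta'\le\Delta$, and $m\le1$ because $\kappa\ge C$. Let $f(z)=\ell r^2f_0(z/r)$.

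By Lemma 4, $\nabla f$ is $L$-Lipschitz, and Assumptions 2 and 3 hold with modulus $\ell m/8=L/\kappa\ge\mu$. The saddle point has norm $\sqrt2\,rR=\sqrt2\,\Delta'\kappa/(8L)\le D$. Moreover,

$$\ell r=\frac{\Delta'}{A\sqrt m}\ge c\sqrt\kappa\,\Delta.\tag{10}$$

Expanding the squares in (9) shows that

$$\tilde f(z):=f(z)+\Delta'\langle e,x_1-y_1\rangle$$

depends on $e$ only through $\theta$.

*The samples.* Let $\mathcal N$ be the centered Gaussian law on $\mathbb R^{p'}$ with covariance $\sigma^2I/(2\beta)$. Let $\mathcal N_e$ be this law conditioned on $\langle\xi,e\rangle>0$. Define

$$\mathcal D_e=(1-\beta)\delta_0+\beta\mathcal N_e,\qquad F(z;\xi)=\tilde f(z)-\langle\xi,x_1-y_1\rangle.$$

Under $\mathcal D_e$, we have $\mathbb E\xi=\Delta'e$ and $\mathbb E\xi\xi^\top=\sigma^2I/2$. So (1) and (2) hold. Since $\mathcal N_e\le2\mathcal N$ as measures,

$$\mathcal D_e\le(1+\beta)\mathcal D_0,\qquad\text{where }\ \mathcal D_0=\frac{(1-\beta)\delta_0+2\beta\mathcal N}{1+\beta}.\tag{11}$$

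The probability law $\mathcal D_0$ does not depend on $e$.

*A reference run.* Call $z$ *revealing* if $x_1$ or $y_1$ is within $rR/2$ of $rRe$. Near any other point, both factors $\theta$ equal $1$. A revealing point has $x_1$ or $y_1$ at an angle of at most $30^\circ$ from $e$. By the spherical cap bound, a fixed point is revealing with probability at most $2e^{-3p'/8}$.

Suppose every agent follows the protocol on samples from $\mathcal D_0$. Until its first revealing point, this run agrees with the run in which $\theta$ is replaced by $1$. The latter run is independent of $e$. So the probability that any query, or the output, is revealing is at most

$$2(N+1)e^{-3p'/8}\le e^{-d/6}.\tag{12}$$

*The actual run.* If $\alpha\le d/M$, use no Byzantine agents. By (11), for each $e$, replacing $\mathcal D_0$ by $\mathcal D_e$ multiplies probabilities by at most $(1+\beta)^{nM}\le e^{d/20}$. By (12), the output is revealing with probability at most $0.01$.

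If $\alpha>d/M$, then (11) gives a probability law $\mathcal Q_e$ on datasets such that

$$\mathcal D_0^{\otimes n}=(1-a)\,\mathcal D_e^{\otimes n}+a\,\mathcal Q_e,\qquad a=1-(1+\beta)^{-n}\le\alpha/20.$$

Before drawing any data, mark each agent independently with probability $a$. If at most $\alpha M$ agents are marked, they become Byzantine and follow the protocol on independent datasets from $\mathcal Q_e$. Otherwise there is no attack. By Markov's inequality, the second case has probability at most $0.05$. The run is therefore within total variation distance $0.05$ of the reference run. Its output is revealing with probability at most $0.06$.

*The gradient at the output.* The direction $e$, the marks and all datasets are independent of $b$. Given them, the entire system is an algorithm making at most $N$ queries to $(b,\nabla b)$. By Lemma 3, with probability at least $0.99$,

$$\|\nabla(q+b)(\hat x_0/r,\hat y_0/r)\|>c_2.$$

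If $\hat z$ is also not revealing, the $(x_0,y_0)$-block of $\nabla f(\hat z)$ is $\ell r$ times this gradient. By (10), $\|\nabla f(\hat z)\|\ge c\sqrt\kappa\,\Delta$ with probability at least $0.93$. By averaging, we can fix $b$, $e$ and the Byzantine set.

*Unlimited budget.* Take $b=0$. Then $\tilde f$ does not depend on $e$, so the union bound in (12) is needed only for the output. An output that is not revealing has $\|\nabla_{x_1}f\|\ge\ell m\,rR/2=\Delta'/2$. ∎

The Byzantine attack above, with $\beta=\alpha/(20n)$, needs only that the left side of (12) be at most $0.01$. A block of dimension $p'=O(\log N)$ suffices for this, which justifies Remark 2.

**Proof of Corollary 2.** Use the same $f$ and $\tilde f$, with $\kappa=L/\mu$ and $\Delta'=\mu D$. Let the oracle return $\nabla\tilde f(z)$ when $\|\nabla f(z)\|\ge c_2\ell r$, and $\nabla f(z)$ otherwise. Its relative error is at most

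$$\frac{\sqrt2\,\Delta'}{c_2\ell r}=\frac{\sqrt{2m}\,A}{c_2}\le C\sqrt{\mu/L}.$$

Consider the run in which every answer is $\nabla\tilde f$. By the argument for (12) and by Lemma 3, with probability at least $0.9$ no query or output is revealing, and all of them have $\|\nabla f\|>c_2\ell r$. This run then coincides with the true run. An output that is not revealing satisfies $\|\hat z-z^*\|^2\ge2(rR/2)^2=\|z^*\|^2/4$. Averaging fixes the instance. ∎

## VI. Conclusion

Efficient Byzantine-robust learning at the optimal statistical rate does not extend from convex-concave problems to Minty or PL problems. Every efficient protocol loses a factor $\sqrt\kappa$ in gradient norm, and simple methods lose no more, apart from a logarithm in the sampling term.

Two questions remain open. The budget needed to close the gap lies between $\exp(\Omega(\sqrt d))$ and $nM\exp(\tilde O(d))$. Our instances are also nonconcave in $y$, so they do not decide whether a gap exists for nonconvex-concave problems.

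## References

[1] A. Adibi, A. Mitra, G. J. Pappas, H. Hassani, "Distributed statistical min-max learning in the presence of Byzantine agents," arXiv:2204.03187, 2022.

[2] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," ICML, 2018.

[3] B. Zhu et al., "Byzantine-robust federated learning with optimal statistical rates and privacy guarantees," arXiv:2205.11765, 2022.

[4] N. Tupitsa et al., "Byzantine-tolerant methods for distributed variational inequalities," NeurIPS, 2023.

[5] R. Gaucher, A. Dieuleveut, H. Hendrikx, "From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity," arXiv:2602.03329, 2026.

[6] A. Vasin et al., "On solving minimization and min-max problems by first-order methods with relative error in gradients," arXiv:2503.06628, 2025.

[7] P. Mertikopoulos et al., "Optimistic mirror descent in saddle-point problems: Going the extra (gradient) mile," ICLR, 2019.

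[8] J. Yang, N. Kiyavash, N. He, "Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems," NeurIPS, 2020.

[9] A. Reisizadeh, F. Farnia, R. Pedarsani, A. Jadbabaie, "Robust federated learning: The case of affine distribution shifts," NeurIPS, 2020.

[10] J. Yang, A. Orvieto, A. Lucchi, N. He, "Faster single-loop algorithms for minimax optimization without strong concavity," AISTATS, 2022.

[11] C. Daskalakis, S. Skoulakis, M. Zampetakis, "The complexity of constrained min-max optimization," STOC, 2021.

[12] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender, "Min-max optimization requires exponentially many queries," arXiv:2605.13806, 2026.

[13] M. Hirsch, C. Papadimitriou, S. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *Journal of Complexity*, 1989.

[14] A. Rubinstein, "Settling the complexity of computing approximate two-player Nash equilibria," FOCS, 2016.

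[15] G. Lugosi, S. Mendelson, "Robust multivariate mean estimation: The optimality of trimmed mean," *Annals of Statistics*, 2021.

[16] I. Diakonikolas, D. Kane, A. Pensia, "Outlier robust mean estimation with subgaussian rates via stability," NeurIPS, 2020.

[17] M. Chen, C. Gao, Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *Annals of Statistics*, 2018.

[18] L. Chen, L. Luo, "Near-optimal algorithms for making the gradient small in stochastic minimax optimization," *Journal of Machine Learning Research*, 2024.
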